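# Non-Learnability of Dynamic Bayesian Networks from a Single Time Series: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Page and Ong (2004) proved that Boolean dynamic Bayesian networks (DBNs) with two parents per variable cannot be learned from a single time series, although they can be learned from independent pairs of consecutive slices. This paper proves their impossibility theorem from one identity of binary addition, $u+v=(u\oplus v)+2uv$. The proof computes no periods and uses no outside result. It also raises their lower bound on the length of the series from $2^{(n-1)/3}$ to $2^{n/2}$, and it applies even when the learner knows the graph and all but one truth-table entry. Short standard proofs of the two positive theorems complete the separation.

**Keywords:** dynamic Bayesian networks, Boolean networks, PAC-learnability, time series data, carry-save addition

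## 1 Introduction

A DBN models a gene regulatory network by making the expression of each gene depend on the expression of a few parent genes one time step earlier. An experimenter who can afford $r$ microarrays may spend them on one long time series or on many short ones. Page and Ong (2004) studied this choice in the PAC framework (Valiant, 1984) and showed that the two designs differ sharply. Series of length two suffice for polynomial-time learning, by reduction to known algorithms. A single series does not suffice, even for predicting its own next slice. That negative result, their Theorem 3.4, is the main theorem considered here.

Its proof calls for two networks whose time series coincide for a very long time and then separate. Page and Ong build a binary counter with three variables per bit: the bit, a delayed copy, and a flag that detects a change. They show by induction that each new triple doubles the period. They then attach one more variable, which latches the last flag in one network and merely copies it in the other.

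Slow dynamics in networks of small in-degree have since been constructed for other purposes. Enciso and Just (2007) obtain periods of at least $c^n$, for any $c<2$, from a counter on a circular tape, which they analyze through its binary value. Ríos-Wilson and Theyssier (2022) obtain superpolynomial transients from cycles of prime lengths and a test for their synchronization. Casadei et al. (2026, Lemma 5.1) use a circulating control word to obtain a transient longer than $2^q$ with in-degree two and $q+O(\log q\log\log q)$ variables. The first and third constructions reach larger exponents than the one below, but all three need control or synchronization circuitry.

The present proof keeps Page and Ong's plan of confusing the learner with two counters. Its counter is a chain of half adders with stored carries, a classical device of carry-save arithmetic (see Ercegovac & Lang, 2004; Parhami, 2010). The contribution is to use the arithmetic invariant of that device in place of an analysis of its dynamics. This simplifies the argument in three ways.

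First, the delayed copies and change detectors disappear. Each bit position needs only a sum and a carry.

Second, the induction on periods disappears. A weighted sum of the variables equals the elapsed time until the counter overflows. This one fact shows both that an overflow occurs and that it occurs late.

Third, the latch disappears. The second network is the first with one XOR replaced by OR.

The main proof is in Section 3.2. Sections 3.1 and 3.3 are independent of it. They prove the positive theorems by standard methods, for which no novelty is claimed.

## 2 Definitions and Terminology

The network classes and learning models are those of Page and Ong (2004). All variables are Boolean and observed. A *slice* is an element of $\{0,1\}^n$, and the slices of a time series are numbered from 1.

**Definition 2.1.** *A Boolean DBN $T$ consists of functions $f_1,\dots,f_n:\{0,1\}^n\to[0,1]$. Given the current slice $x$, the bits $y_i$ of the next slice are independent, with $\Pr(y_i=1\mid x)=f_i(x)$. The DBN is* deterministic *if every $f_i$ takes values in $\{0,1\}$.*

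**Definition 2.2.** *A network belongs to $\mathcal{DBN}(k\text{-parents})$ if each $f_i$ depends on at most $k$ variables. It belongs to $\mathcal{DBN}(k\mathrm{DNF})$ if each $f_i$ is a disjunction of* terms, *that is, conjunctions of at most $k$ literals.*

The size $|T|$ is the number of bits needed to write down the parents and functions of $T$. For a deterministic 2-parent network, $|T|=O(n\log n)$. The symbol $\oplus$ denotes XOR, while $+$ denotes ordinary addition. The parameters $\epsilon,\delta,\gamma$ lie in $(0,1)$.

## 3 Results

### 3.1 Deterministic DBNs from 2-slice data

In the first model, a budget of $r$ slices buys $s=\lfloor r/2\rfloor$ independent pairs $(x,y)$. Here $x$ is drawn from an unknown distribution $D$, and $y$ is its successor under the target $T$.

**Definition 3.1.** *A deterministic class is* PAC-learnable from 2-slice data *if some algorithm and polynomial $p$ satisfy the following for every target $T$ in the class and all $D,\epsilon,\delta$. Given $r\ge p(n,|T|,1/\epsilon,1/\delta)$ slices, the algorithm takes time polynomial in $rn$ and, with probability at least $1-\delta$, returns a network $M$ with $\Pr_{x\sim D}[M(x)\ne T(x)]\le\epsilon$.*

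**Theorem 3.2** (Page & Ong, Theorem 3.2 and the remark after it). *For fixed $k$, both $\mathcal{DBN}(k\mathrm{DNF})$ and deterministic $\mathcal{DBN}(k\text{-parents})$ are PAC-learnable from 2-slice data.*

*Proof.* We apply the Occam argument (Blumer et al., 1987) to the whole network. The algorithm returns a member of the class that is consistent with the data.

Such a member can be found in polynomial time, one variable $i$ at a time. For $k$ parents, try all $n^k2^{2^k}$ choices of parents and truth table. For $k$DNF, follow Valiant (1984) and take the disjunction of all terms that are false on every sampled $x$ with $y_i=0$. This formula is correct when $y_i=0$ by construction. It is correct when $y_i=1$ because it contains every term of $f_i$.

There are at most $N=(2n+1)^k$ terms, and every Boolean function of $k$ variables is a $k$DNF. So either class contains at most $2^{nN}$ maps. A map with error above $\epsilon$ is consistent with the data with probability at most $e^{-\epsilon s}$. By the union bound, $s\ge(nN\ln2+\ln(1/\delta))/\epsilon$ pairs suffice. □

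### 3.2 Deterministic DBNs from $r$-slice data

In the second model, all $r$ slices belong to one time series, and the learner is tested only on the slice that follows them.

**Definition 3.3.** *A deterministic class is* learnable from a single time series *if some algorithm and polynomial $p$ satisfy the following for every target $T$ in the class, every starting slice, and all $\epsilon,\delta$. Given the first $r$ slices, for any $r\ge p(n,|T|,1/\epsilon,1/\delta)$, the algorithm takes time polynomial in $rn$ and, with probability at least $1-\delta$, returns a model whose prediction of slice $r+1$ is correct with probability at least $1-\epsilon$.*

**Theorem 3.4** (Page & Ong, Theorem 3.4). *If $k\ge2$, then $\mathcal{DBN}(k\text{-parents})$ is not learnable from a single time series.*

*Proof.* Suppose a learner exists, with polynomial $p$, and set $\epsilon=\delta=1/4$. Take $T_1,T_2$ and $r$ from Lemma 3.5 below. Both networks have size polynomial in $m$, so for large $m$ we have $r>2^m\ge p(2m,|T_j|,4,4)$ for $j=1,2$.

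The learner sees the same $r$ slices under either target, so its prediction has the same distribution under both. That prediction must equal each of two different slices with probability at least $(3/4)^2>1/2$, which is impossible. □

**Lemma 3.5.** *For every $m\ge1$ there are deterministic 2-parent DBNs $T_1,T_2$ on $n=2m$ variables, and an integer $r>2^m$, such that their time series from the all-zero slice agree on slices $1,\dots,r$ and differ on slice $r+1$.*

*Proof.* Name the variables $a_0,\dots,a_{m-1},b_0,\dots,b_{m-1}$, and let a prime denote the value in the next slice. Define $T_1$ by

$$
a_i'=a_i\oplus b_i\quad(0\le i<m),\qquad b_0'=1,\qquad b_{i+1}'=a_ib_i\quad(0\le i<m-1).
$$

Define $T_2$ in the same way, except that $a_{m-1}'=a_{m-1}\vee b_{m-1}$. The two networks give different successors exactly when $a_{m-1}=b_{m-1}=1$. Call such a slice an *overflow*.

Give each slice the weight $W=\sum_{i<m}2^i(a_i+b_i)$. If a slice is not an overflow, then the one carry that is not stored, $a_{m-1}b_{m-1}$, is zero. Since $(u\oplus v)+2uv=u+v$ for bits $u,v$, the next slice then has weight

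$$
W'=1+\sum_{i<m}2^i\bigl((a_i\oplus b_i)+2a_ib_i\bigr)=W+1.
$$

The weight is bounded, so the time series of $T_1$ has a first overflow, say slice $r$. The two series agree through slice $r$ and differ on slice $r+1$. Slice 1 has weight 0, so slice $r$ has weight $r-1$. Being an overflow, it has weight at least $2^{m-1}+2^{m-1}$. Hence $r>2^m$. □

For an illustration take $m=2$, and write $A=a_0+2a_1$ and $B=b_0+2b_1$. Both networks produce

$$
(A,B)=(0,0),\ (0,1),\ (1,1),\ (0,3),\ (3,1),\ (2,3),
$$

with weights $0,1,\dots,5$. The sixth slice is an overflow. From it $T_1$ moves to $(1,1)$ and $T_2$ moves to $(3,1)$.

### 3.3 Stochastic DBNs from 2-slice data

The last model returns to independent pairs and allows a stochastic target. Its criterion of success is Page and Ong's adaptation of that of Kearns and Schapire (1994).

**Definition 3.6.** *A network $M$ is an* $(\epsilon,\gamma)$-good model of probability *of $T$ with respect to $D$ if*

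$$
\Pr_{x\sim D}\Bigl[\max_y\bigl|\Pr\nolimits_M(y\mid x)-\Pr\nolimits_T(y\mid x)\bigr|>\gamma\Bigr]\le\epsilon.
$$

*A class is* learnable with a model of probability *if it satisfies Definition 3.1 with this criterion, where $p$ takes $1/\gamma$ as a further argument.*

**Theorem 3.7** (Page & Ong, Theorem 3.9). *For fixed $k$, 2-slice data suffice to learn $\mathcal{DBN}(k\text{-parents})$ with a model of probability.*

*Proof.* We minimize quadratic loss, as Kearns and Schapire (1994) do. Let $K=\lceil3n^2/(\epsilon\gamma^2)\rceil$. Let $H$ be the set of functions of at most $k$ variables with values in $\{0,1/K,\dots,1\}$, so that $|H|\le n^k(K+1)^{2^k}$. Take $s\ge K^2\ln(2n|H|/\delta)$ pairs. For each $i$, find by exhaustive search an $h_i\in H$ that minimizes the sample mean of $(h(x)-y_i)^2$. Return $M=(h_1,\dots,h_n)$. The sample size and running time are polynomial.

Hoeffding's (1963) inequality says that the mean of $s$ independent $[0,1]$-valued variables misses its expectation by more than $\alpha$ with probability at most $2e^{-2s\alpha^2}$. So with probability at least $1-\delta$, all $n|H|$ sample means are within $1/K$ of their expectations. Assume this event. The expectations are

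$$
\mathbb E\,(h(x)-y_i)^2=\mathbb E\,(h(x)-f_i(x))^2+\mathbb E\,f_i(x)(1-f_i(x)),
$$

and the last term does not depend on $h$. Rounding $f_i$ gives a member of $H$ that is everywhere within $1/K$ of $f_i$. Comparing $h_i$ with this member yields

$$
\mathbb E\,(h_i(x)-f_i(x))^2\le 1/K^2+2/K\le3/K.
$$

Put $\Delta(x)=\sum_i|h_i(x)-f_i(x)|$. The probabilities $\Pr_M(y\mid x)$ and $\Pr_T(y\mid x)$ are products of $n$ factors in $[0,1]$. Exchanging the factors one at a time shows that they differ by at most $\Delta(x)$, for every $y$. By the Cauchy–Schwarz inequality, $\mathbb E\,\Delta^2\le3n^2/K\le\epsilon\gamma^2$. Markov's inequality gives $\Pr[\Delta>\gamma]\le\epsilon$. □

## 4 Lessons and Limitations

The obstacle in Theorem 3.4 is a lack of information. The proof never uses the learner's running time or the form of its model, so it covers unbounded computation and stochastic predictors. Deterministic targets are special cases of stochastic ones, so allowing stochastic targets does not help either.

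Knowledge of the structure does not remove the obstacle. The networks of Lemma 3.5 have the same graph, in which every variable has at most two parents and at most two children. Their truth tables differ in a single entry, and the time series does not consult that entry during its first $2^{n/2}$ transitions.

Two caveats apply. The exponent $n/2$ is not claimed to be optimal. Also, as in the original theorem, the conclusion concerns a worst-case target and a guarantee demanded at every sufficiently large length $r$. It does not say that errors must be frequent: a learner that knows the target is $T_1$ or $T_2$ need err at most once. It says that no polynomial bounds how late an unavoidable error can come.
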